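\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\bA}{\mathbf A}
\newcommand{\bC}{\mathbf C}
\newcommand{\bE}{\mathbf E}
\newcommand{\bF}{\mathbf F}
\newcommand{\bG}{\mathbf G}
\newcommand{\bI}{\mathbf{Id}}
\newcommand{\bK}{\mathbf K}
\newcommand{\bL}{\mathbf L}
\newcommand{\bM}{\mathbf M}
\newcommand{\bN}{\mathbf N}
\newcommand{\bP}{\mathbf P}
\newcommand{\bR}{\mathbf R}
\newcommand{\bT}{\mathbf T}
\newcommand{\bS}{\hat{\mathbf S}}
\newcommand{\x}{\mathbf x}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\blockdiag}{blockdiag}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}

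\begin{document}
\title{On the optimality of wavelet-in-time multigrid-in-space preconditioners}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Space-time discretizations of parabolic evolution equations can be preconditioned by a wavelet transform in time followed by blocks $\bK\bA\bK$, where $\bA$ and $\bM$ are the stiffness and mass matrices and $\bK$ is a multigrid approximation of $(\bA+\mu\bM)^{-1}$. We ask whether this preconditioner is optimal, and find that in general it is not. For the heat equation on a cube with linear elements, $N_t\gtrsim h^{-2}$ time steps and a fixed number of multicolour Gauss--Seidel cycles, the condition number grows at least like $h^{-4}$. In the abstract setting, a deterministic algorithm that only multiplies by $\bA$, $\bM$ and spectrally equivalent preconditioners needs of the order $N_t\log N_t$ products in the worst case to reach a fixed accuracy in the natural norm, and this is sharp. We then construct different blocks from the mesh geometry and one optimal preconditioner for $\bA$. These are optimal on every conforming shape-regular mesh of a Lipschitz polytope. Under the usual inf-sup condition, and for fixed tolerance, they give a solver of linear serial and logarithmic parallel complexity whenever the preconditioner for $\bA$ has these costs.
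\end{abstract}

\section{Introduction}
This paper is about the spatial solves inside time-parallel methods for linear parabolic evolution equations. Minimal residual discretizations in space and time give quasi-best approximations in $X=L_2(I;V)\cap H^1(I;V')$; see \cite{And13,SW21}. They lead to one symmetric positive definite system that couples $N_t$ unknowns in time with $N_\x$ unknowns in space. Solving it efficiently requires a preconditioner for the norm of $X$.

\subsubsection*{Block preconditioners.}
A wavelet transform in time decouples this norm into spatial norms $\|\cdot\|_V^2+\mu^2\|\cdot\|_{V'}^2$ with $1\le\mu\le N_t$. Up to constants, the inverse Gram matrix of such a norm is
\[
(\bA+\mu\bM)^{-1}\bA(\bA+\mu\bM)^{-1}.
\]
Andreev \cite{And16} proposed to combine wavelets in time with multigrid in space. Blocks of the above form also occur in the work of Smears \cite{Sme17} and of Neum\"uller and Smears \cite{NS19}, who reach them through other transforms in time.

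Van Veneti\"e and Westerdiep \cite{vVW21} built a massively parallel solver on these blocks. For fixed tolerance they state a serial complexity $\cO(N_tN_\x)$ and a parallel complexity $\cO(\log(N_tN_\x))$. This rests on the assertion that $\bK\bA\bK$ is an optimal block whenever $\bK$ is spectrally equivalent to $(\bA+\mu\bM)^{-1}$; see \cite[\S3.2]{vVW21}, which refers to \cite[\S5.6.2]{SvVW22}. Multigrid provides such a $\bK$ on quasi-uniform meshes under full regularity \cite{OR00}. On locally refined meshes, its suitability is assumed in \cite{vVW21b}.

Spectral equivalence is not inherited by squares, as was stressed by Braess and Peisker \cite{BP86}. Stevenson and van Veneti\"e \cite{SvV21} met a related obstacle for operators of negative order. They observed numerically that a Jacobi approximation of the mass matrix can destroy optimality, and suspected its failure to preserve constants to be the cause. One can avoid products $\bK\bA\bK$ by using wavelets in space as well \cite{SS09}, or by working in a weaker norm \cite{LR26}. To our knowledge, it has not been examined whether multigrid does make $\bK\bA\bK$ optimal, nor what can be done with standard finite elements if it does not.

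\subsubsection*{Our contribution.}
We first consider the heat equation on a cube, with linear elements of size $h$ and $N_t\gtrsim h^{-2}$. Take a fixed number of symmetric multigrid cycles with Gauss--Seidel smoothing, in \emph{any} ordering with a bounded number of colours. We prove that the condition number is $\gtrsim h^{-4}$, which is the worst growth that spectral equivalence permits. For $N_t\eqsim h^{-2}$, conjugate gradients may need $\gtrsim\log h^{-1}$ iterations to halve the error. So the complexity bounds of \cite{vVW21} do not hold for these cycles. The proportionality constants can be small, and our result does not contradict the experiments reported there.

Next we show that no other use of the same ingredients helps. For abstract parabolic problems and deterministic algorithms, the worst-case number of products with $\bA$, $\bM$ and spectrally equivalent preconditioners needed for a fixed relative accuracy in $X$ is of exact order $N_t\log N_t$.

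Finally, we remove the logarithm by using the coordinates of the nodes. Our blocks consist of one application of an optimal preconditioner for $\bA$, one product with $\bA$, and two local averaging steps. They are optimal for any fixed polynomial degree on conforming shape-regular meshes of Lipschitz polytopes, and their construction needs no elliptic regularity, quasi-uniformity or mesh hierarchy. Under the inf-sup condition of \cite{vVW21}, and given a preconditioner for $\bA$ of optimal cost, they establish the complexity bounds stated there.

\subsubsection*{Organization of this paper.}
We recall the linear system in \S\ref{sec:problem}. Gauss--Seidel multigrid is analysed in \S\ref{sec:gs}, and general algorithms in \S\ref{sec:box}. In \S\ref{sec:new} we construct the new preconditioner and determine its complexity. Conclusions follow in \S\ref{sec:concl}.

\subsubsection*{Notations.}
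We write $f\lesssim g$ when $f\le Cg$ with $C$ independent of the mesh sizes and of the wavelet level, and $f\eqsim g$ when also $g\lesssim f$. Between symmetric matrices, these relations refer to the quadratic forms. We put $\|y\|_\bA^2:=y^\top\bA y$ and use the same symbol for the induced operator norm. The ratio of the extreme eigenvalues is denoted $\kappa(\cdot)$. Finite element functions are identified with their coefficient vectors, and $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L_2(\Omega)$.

\section{The Schur complement equation}\label{sec:problem}
Let $V\hookrightarrow H\simeq H'\hookrightarrow V'$ be a Gelfand triple with $\|\cdot\|_H\lesssim\|\cdot\|_V$. We take a symmetric, coercive, time-independent operator $A\colon V\to V'$, and let it induce the inner product of $V$. Put $I:=(0,1)$, $Y:=L_2(I;V)$ and $B:=\partial_t+A$. Given $(g,u_0)\in Y'\times H$, the problem is to find $u\in X$ with $Bu=g$ and $u(0)=u_0$. We equip $X$ with the norm
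\begin{equation}\label{eq:norm}
\|w\|_X^2:=\|Bw\|_{Y'}^2+\|w(0)\|_H^2=\|\partial_tw\|_{Y'}^2+\|w\|_Y^2+\|w(1)\|_H^2;
\end{equation}
for this identity, see \cite[Lem.~2.2]{SvVW22}.

\subsection{Tensor-product discretization}
Partition $I$ uniformly into $2^J$ intervals. Let $X_t^\delta$ and $Y_t^\delta$ be the continuous and the discontinuous piecewise linears, so $N_t:=\dim X_t^\delta=2^J+1$. Let $X_\x^\delta\subset V$ have a basis $\Phi$ of size $N_\x$, put $X^\delta:=X_t^\delta\otimes X_\x^\delta$, and define
\[
\bA:=\langle\Phi,\Phi\rangle_V,\quad \bM:=\langle\Phi,\Phi\rangle_H,\quad \bN:=\langle\Phi,\Phi\rangle_{V'},\quad \bC_j:=\bA+2^j\bM.
\]
In this setting, the inf-sup condition of \cite{vVW21} reads
\begin{equation}\label{eq:infsup}
\bM\bA^{-1}\bM\eqsim\bN.
\end{equation}
It is equivalent to uniform $V$-stability of the $H$-orthogonal projector onto $X_\x^\delta$, and holds for finite elements on quasi-uniform meshes. We assume it whenever we speak of the space-time system.

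Let $\bK_\x\eqsim\bA^{-1}$ be symmetric, and let $\Xi$ be an $L_2(I)$-orthonormal basis of $Y_t^\delta$. The discrete solution $u^\delta$ is the minimizer over $w\in X^\delta$ of
\begin{equation}\label{eq:min}
r^\top(\bI\otimes\bK_\x)r+\|w(0)-u_0\|_H^2,\qquad r:=(Bw-g)(\Xi\otimes\Phi).
\end{equation}
Equip $X_t^\delta$ with the wavelets $\sigma_\lambda$ used in \cite{vVW21}. They have levels $0\le|\lambda|\le J$, with $\eqsim2^j$ wavelets on level $j$. In this basis, the normal equations of \eqref{eq:min} form the Schur complement equation $\bS\mathbf w=\hat{\mathbf f}$. We use the following facts from \cite{SW21,SvVW22,vVW21}, none of which involves approximations of $\bC_j^{-1}$. The solution $u^\delta$ is quasi-optimal in $X$, and
\begin{equation}\label{eq:S}
\mathbf w^\top\bS\mathbf w\eqsim\|w\|_X^2\quad(w\in X^\delta),\qquad \bS\eqsim\blockdiag[\bA+4^{|\lambda|}\bN]_\lambda.
\end{equation}

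\subsection{Preconditioning with blocks $\bK\bA\bK$}
Given symmetric positive definite matrices $\bK_j$, the preconditioner of \cite{vVW21} is
\[
\bK_X:=\blockdiag[\bK_{|\lambda|}\bA\bK_{|\lambda|}]_\lambda.
\]
Its quality is determined in the norm $\|\cdot\|_\bA$, whereas multigrid theory works in $\|\cdot\|_{\bC_j}$.

\begin{lem}\label{lem:sv}
Collect the squared singular values, w.r.t.\ $\|\cdot\|_\bA$, of the $N_t$ matrices $\bK_{|\lambda|}\bC_{|\lambda|}$. For every $n$, the $n$-th largest of them is $\eqsim$ the $n$-th largest eigenvalue of $\bK_X\bS$.
\end{lem}
\begin{proof}
From $0\le2^{j+1}\bM\le\bA+4^j\bM\bA^{-1}\bM$ and \eqref{eq:infsup}, we get $\bA+4^j\bN\eqsim\bC_j\bA^{-1}\bC_j$. The matrix $\bK_j\bA\bK_j\,\bC_j\bA^{-1}\bC_j$ is similar to $ZZ^\top$ with $Z:=\bA^{1/2}\bK_j\bC_j\bA^{-1/2}$. Now apply \eqref{eq:S} and the min-max principle.
\end{proof}

\begin{prop}\label{prop:upper}
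Suppose that $\bK_j\eqsim\bC_j^{-1}$, and put $\kappa_*:=\min\{N_t,\kappa(\bM^{-1}\bA)\}$. Then $\kappa(\bK_X\bS)\lesssim\kappa_*^2$. After replacing each $\bK_j$ by $\cO(\log N_t)$ steps of a damped Richardson iteration preconditioned by $\bK_j$, we have $\kappa(\bK_X\bS)\lesssim1$.
\end{prop}
\begin{proof}
For $j\le J$ we have $\kappa(\bA^{-1}\bC_j)\lesssim\kappa_*$, so every matrix $Z$ satisfies $\|Z\|_\bA\lesssim\kappa_*^{1/2}\|Z\|_{\bC_j}$. With $Z=(\bK_j\bC_j)^{\pm1}$, the first claim follows from Lemma~\ref{lem:sv}. For a suitable fixed $\omega$, the matrix $\bE:=\bI-\omega\bK_j\bC_j$ is a uniform contraction in $\|\cdot\|_{\bC_j}$. Hence $\|\bE^m\|_\bA\le\frac12$ for some $m\lesssim\log N_t$, and Lemma~\ref{lem:sv} applies to $(\bI-\bE^m)\bC_j^{-1}$.
\end{proof}

\section{A concrete setting: Gauss--Seidel multigrid}\label{sec:gs}
Take $\Omega:=(0,1)^d$, $H:=L_2(\Omega)$, $V:=H_0^1(\Omega)$ and $A:=-\Delta$. For $h$ a negative power of two, divide $\Omega$ into cubes of side $h$, and each cube into $d!$ simplices around its main diagonal. Let $X_\x^\delta=V_h$ be the linear finite element space on this mesh, so that $V_{2h}\subset V_h$. The neighbours of a node $i$ are the nodes $i+hk$ with $k\ne0$ and $\pm k\in\{0,1\}^d$. The stencils of $\bA$ and $\bM$ are $h^{d-2}(a_k)_k$ and $h^d(m_k)_k$, where
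\[
a_0=2d,\quad a_k\le0~~(k\ne0),\quad m_k>0,\quad\textstyle\sum_ka_k=0,\quad\sum_km_k=1.
\]
The stencil of $\bC_j$ is therefore $h^{d-2}(a_k+tm_k)_k$ with $t:=2^jh^2$.

A \emph{$q$-colour ordering} partitions the interior nodes into $q$ classes, none containing two neighbours, and relaxes one class after the other. Such a sweep runs in $q$ parallel steps. The colouring may be irregular and may depend on $h$ and $j$.

Let $\bT$ be the error propagator of $\nu\ge1$ such Gauss--Seidel sweeps for $\bC_j$. Its $\bC_j$-adjoint $\bT^*$ consists of $\nu$ sweeps in reverse order. With $\bP$ the $\bC_j$-orthogonal projector onto $V_{2h}$, we consider $m$ cycles of the form
\begin{equation}\label{eq:cycle}
\bE:=\bT^*(\bI-\bP+\bE_c\bP)\bT,\qquad\bK_j:=(\bI-\bE^m)\bC_j^{-1}.
\end{equation}
Here $\bE_c$ is any $\bC_j$-self-adjoint operator on $V_{2h}$ with spectrum in $[0,1]$. This covers the symmetric V-cycle, the W-cycle and the two-grid method. As $\|\bT\|_{\bC_j}<1$, the operator $\bE$ is $\bC_j$-self-adjoint with spectrum in $[0,1)$.

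\subsection{What a sweep does to a smooth function}
The first lemma says that presmoothing moves a smooth function away from the coarse space. The second says that the result of postsmoothing is never smooth. In both, the constants depend on $d$, $q$, $\nu$ and $t$ only.

\begin{lem}\label{lem:pre}
There is a finite set $\mathcal Z$, depending only on $d$, $q$ and $\nu$, such that for $t\notin\mathcal Z$,
\[
\|v\|\lesssim\inf_{z\in V_{2h}}\|\bT v-z\|+h\|\nabla v\|\qquad(v\in V_h).
\]
\end{lem}
\begin{proof}
We measure distances in the maximum norm. Call a node $i$ \emph{marked} if it is the midpoint of a coarse edge in the direction $e_1$, and has distance greater than $(q\nu+2)h$ from $\partial\Omega$. For such $i$, the functional
\[
\Delta_i(w):=w(i)-\tfrac12\big(w(i-he_1)+w(i+he_1)\big)
\]
vanishes on $V_{2h}$. The number $\Delta_i(\bT v)$ depends only on the values of $v$, and the colours, at the nodes within distance $(q\nu+1)h$ of $i$. All these nodes are interior.

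Let $\mathbf 1\in V_h$ equal one at all interior nodes. We claim that $p_i:=\Delta_i(\bT\mathbf 1)$ is a nonzero polynomial in $s:=(a_0+tm_0)^{-1}$. Relaxation at a node $l$ reads
\[
w(l)\leftarrow\sum_{k\ne0}\Big(\alpha_ks-\frac{m_k}{m_0}\Big)w(l+hk),\qquad\alpha_k:=\frac{a_0m_k}{m_0}-a_k>0.
\]
By induction, every value that enters the computation of $p_i$ is a polynomial in $s$ with positive leading coefficient. Leading terms therefore never cancel, and a freshly relaxed node has degree one more than the largest degree among its neighbours. So of two neighbours, the one relaxed last ends with the strictly larger degree. It follows that the degree of $(\bT\mathbf 1)(i)$ differs from both degrees of $(\bT\mathbf 1)(i\pm he_1)$. Hence it differs from the degree of their sum, which proves the claim.

There are finitely many local colour patterns, and so finitely many polynomials $p_i$. Let $\mathcal Z$ be the set of $t>0$ at which one of them vanishes. For $t\notin\mathcal Z$ we have $|p_i|\gtrsim1$, and for any $z\in V_{2h}$,
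\[
p_i\,v(i)=\Delta_i(\bT v-z)-\Delta_i\big(\bT(v-v(i)\mathbf 1)\big).
\]
The last term is bounded by a multiple of the oscillation of $v$ within distance $(q\nu+1)h$ of $i$. Squaring and summing gives
\[
h^d\sum_{i\text{ marked}}v(i)^2\lesssim\|\bT v-z\|^2+h^2\|\nabla v\|^2.
\]
Every node is within $\cO(h)$ of a marked node or of the boundary, where $v$ vanishes. So the same bound holds for the sum over all nodes, which is $\eqsim\|v\|^2$.
\end{proof}

\begin{lem}\label{lem:post}
Every $w$ in the range of $\bT^*$ satisfies $\|w\|\lesssim h\|\nabla w\|$.
\end{lem}
\begin{proof}
If an interior node $i$ is relaxed later than all its interior neighbours, then $(\bC_jw)_i=0$ after the sweep. Since $\sum_k(a_k+tm_k)=t$, this means that
\[
t\,w(i)=\sum_{k\ne0}(a_k+tm_k)\big(w(i)-w(i+hk)\big).
\]
From any interior node, we reach such an $i$ in fewer than $q$ steps by moving to a neighbour that is relaxed later. Every nodal value of $w$ is thus bounded by a multiple of the oscillation of $w$ within distance $qh$. Square and sum.
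\end{proof}

\subsection{Condition numbers and iteration counts}
\begin{thm}\label{thm:gs}
Fix $d$, $q$, $\nu$ and $c_0>0$. There are $c>0$ and $\gamma\in(0,1)$ such that for all sufficiently small $h$, all $N_t\ge c_0h^{-2}$ and all $m\ge1$, the cycles \eqref{eq:cycle} give
\[
\min\big\{\lambda_{\max}(\bK_X\bS),\ \lambda_{\min}(\bK_X\bS)^{-1}\big\}\gtrsim\max\{c\gamma^mh^{-1}-1,\,0\}^2,
\]
with a constant independent of $m$. In particular, $\kappa(\bK_X\bS)\gtrsim h^{-4}$ for fixed $m$, and a bounded condition number requires $m\gtrsim\log h^{-1}$.
\end{thm}
\begin{proof}
Fix a power of two $t\le\min\{1,c_0/2\}$ outside $\mathcal Z$. For small $h$, the level $j$ with $2^j=th^{-2}$ lies between $0$ and $J$. We work on this level and write $\bC:=\bC_j$. By the inverse inequality, $\|\cdot\|_\bC\eqsim h^{-1}\|\cdot\|$ on $V_h$.

Let $v\in V_h$ satisfy $h\|\nabla v\|\le\eta\|v\|$, with $\eta>0$ so small that the last term in Lemma~\ref{lem:pre} can be absorbed. Then, for some $\gamma\in(0,1)$,
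\[
\langle\bE v,v\rangle_\bC\ge\|(\bI-\bP)\bT v\|_\bC^2\ge th^{-2}\inf_{z\in V_{2h}}\|\bT v-z\|^2\ge\gamma\|v\|_\bC^2.
\]
Jensen's inequality for the spectral measure of $\bE$ yields $\langle\bE^mv,v\rangle_\bC\ge\gamma^m\|v\|_\bC^2$. Write
\[
\bK_j\bC=\bI-Z_+,\qquad(\bK_j\bC)^{-1}=\bI+Z_-,
\]
with $Z_+:=\bE^m$ and $Z_-:=\bE^m(\bI-\bE^m)^{-1}$. Both $Z_\pm$ dominate $\bE^m$ in the $\bC$-inner product, so $\|Z_\pm v\|_\bC\ge\gamma^m\|v\|_\bC$. Both map into the range of $\bT^*$, so Lemma~\ref{lem:post} gives
\[
\|\nabla Z_\pm v\|\gtrsim h^{-1}\|Z_\pm v\|\eqsim\|Z_\pm v\|_\bC\gtrsim\gamma^mh^{-1}\|v\|.
\]
With some $c_1>0$, we conclude that
\begin{equation}\label{eq:key}
\|\nabla(\bK_j\bC)^{\pm1}v\|\ge c_1\gamma^mh^{-1}\|v\|-\|\nabla v\|\qquad\text{whenever }h\|\nabla v\|\le\eta\|v\|.
\end{equation}
Take for $v$ the first discrete eigenfunction of the Laplacian, for which $\|\nabla v\|\eqsim\|v\|$, and apply Lemma~\ref{lem:sv}.
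\end{proof}

The theorem holds however fast the cycles converge. When they converge uniformly, as in \cite{OR00}, Proposition~\ref{prop:upper} shows that $\kappa(\bK_X\bS)\eqsim h^{-4}$. The next result shows that Preconditioned Conjugate Gradients (PCG) cannot dispose of the large eigenvalues as a few outliers.

\begin{cor}\label{cor:pcg}
Fix $d$, $q$, $\nu$ and $m$, and let $N_t\eqsim h^{-2}$. For small $h$, there are data for which PCG with preconditioner $\bK_X$, started at zero, needs $\gtrsim\log h^{-1}$ iterations to halve the error in $\|\cdot\|_{\bS}$. Its serial complexity is then $\gtrsim N_tN_\x\log(N_tN_\x)$.
\end{cor}
\begin{proof}
The $n$-th smallest eigenvalue of $\bM^{-1}\bA$ is $\eqsim n^{2/d}$, because $\bA$ is a scaled finite difference Laplacian and $\bM\eqsim h^d\bI$. On every level $j\le J$,
\[
\|\bK_j\bC_jv\|_\bA\le\|v\|_{\bC_j}\lesssim h^{-1}\|v\|.
\]
By the min-max principle, the $n$-th largest squared singular value of $\bK_j\bC_j$ is therefore $\lesssim h^{-2}n^{-2/d}$. On the level used in the previous proof, \eqref{eq:key} gives the reverse bound as long as $nh^d$ is below a small constant. That level carries $\eqsim N_t$ of the $N_t$ blocks. By Lemma~\ref{lem:sv}, the $(nN_t)$-th largest eigenvalue of $\bK_X\bS$ is thus $\eqsim h^{-2}n^{-2/d}$ for $1\le n\le c_2h^{-d}$, with some $c_2>0$.

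Hence we can select eigenvalues $x_0<\dots<x_k$ with $x_{l+1}\ge5x_l$ and $k\gtrsim\log h^{-1}$. Let $z_l$ be corresponding $\bS$-orthonormal eigenvectors, and $L_l$ the Lagrange polynomials for these points. Then
\[
|L_l(0)|=\prod_{i\ne l}\frac{x_i}{|x_i-x_l|}\le4^{-l}\prod_{n\ge1}(1-5^{-n})^{-1}\le\tfrac43\,4^{-l}.
\]
So $\mathbf w:=\sum_l|L_l(0)|^{1/2}z_l$ satisfies $\|\mathbf w\|_{\bS}^2<2$. It is the discrete solution for the data $g=Bw$, $u_0=w(0)$. After at most $k$ iterations, the error is $p(\bK_X\bS)\mathbf w$ with $\deg p\le k$ and $p(0)=1$. By Cauchy--Schwarz,
\[
1=\sum_lL_l(0)p(x_l)\le\|\mathbf w\|_{\bS}\,\|p(\bK_X\bS)\mathbf w\|_{\bS}.
\]
The relative error is therefore at least $\|\mathbf w\|_{\bS}^{-2}>\frac12$.
\end{proof}

\begin{rem}\label{rem:size}
To get an idea of the constants, take the red-black two-grid method on a periodic mesh in one dimension, and put $\theta:=(6-t)/(6+2t)$. Then $\bE^m\mathbf 1$ alternates between two values that differ by $(1-\theta)\big(\frac12\theta^{4\nu-2}(1-\theta)\big)^m$. For the parameters $\nu=3$ and $m=2$ of \cite{vVW21}, this is below $4\cdot10^{-5}$ for all $t$. Growth is to be expected only once $h$ is smaller than this amplitude, whereas the experiments there have $h\ge2^{-9}$.
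\end{rem}

\section{Solving with spectrally equivalent preconditioners only}\label{sec:box}
One might hope that another formula, or another iteration, achieves linear cost from the hypothesis $\bK_j\eqsim\bC_j^{-1}$. We return to the abstract setting of \S\ref{sec:problem} to rule this out.

A \emph{black-box algorithm} is a deterministic procedure that is given $J$, $N_\x$, the load vectors of the data, and the constants in our assumptions. It learns about the spatial discretization only through \emph{calls}. In a call, it submits any vector in $\R^{N_\x}$ and receives its product with one of $\bA$, $\bM$, $\bK_\x$, $\bK_0,\bK_1,\dots$. All other computation, including any transform in time, is free. It \emph{succeeds} when it returns $\tilde u\in X^\delta$ with $\|u^\delta-\tilde u\|_X\le\frac14\|u^\delta\|_X$.

\begin{thm}\label{thm:box}
\begin{enumerate}
\item[(a)] If $\bK_j\eqsim\bC_j^{-1}$, then $\cO(N_t\log N_t)$ calls suffice to succeed.
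\item[(b)] Let $\beta\in(0,\frac12]$ and $J\ge8$. For every black-box algorithm there is a problem with $V=X_\x^\delta$, $N_\x\le N_t^3$, $\bM\le\frac32\bA$, $\bK_\x=\bA^{-1}$ and
\[
(1-\beta)\bK_j^{-1}\le\bC_j\le(1+\beta)\bK_j^{-1}\qquad(j\ge0),
\]
on which it does not succeed with fewer than
$2^{J-1}\big(\frac{J-8}{4\log_2(2+2/\beta)}-1\big)$ calls.
\end{enumerate}
\end{thm}

The adaptive choice of basis below is Nemirovski's \cite{Nem92}; see \cite{DEM26} for recent lower bounds for a single linear system. The degree bound is the classical one for linear realizations of matrix functions, and \eqref{eq:BW} is an inequality of Bernstein--Walsh type.

\begin{proof}
For (a), apply $\cO(1)$ PCG iterations with the optimal preconditioner of Proposition~\ref{prop:upper}. We prove (b) in four steps. Put $n:=2^{J-1}$, $L:=n^2$ and $\Lambda:=2^{J-8}$.

\medskip\noindent\emph{The problem.}
Let $\omega$ be the probability measure $dx/(\pi\sqrt{1-x^2})$ on $[-1,1]$, and let $\mathbb P_L\subset L_2(\omega)$ be the polynomials of degree at most $L$. Consider the Euclidean space $\mathbb P_L^n\oplus\R^L$, of dimension $N_\x\le N_t^3$. Let $\Pi$ be its orthogonal projector onto the constants $\R^n\subset\mathbb P_L^n$. On $\mathbb P_L^n$, let $\bM$ be multiplication by $1+\beta x$ followed by orthogonal projection. On $\R^L$, let it be the identity. Define
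\[
\bA:=\bI+(\Lambda-1)\Pi,\qquad\bK_\x:=\bA^{-1},\qquad\bK_j:=(\bA+2^j\bI)^{-1}.
\]
Since $(1-\beta)\bI\le\bM\le(1+\beta)\bI$, the stated inequalities hold. We take $\bA$ and $\bM$ as the Gram matrices of $V$ and $H$, so \eqref{eq:infsup} holds with equality.

Let $f_1,\dots,f_n$ be the unit vectors of $\R^n$. Let $\xi_1,\dots,\xi_n\in Y_t^\delta$ be the $L_2(I)$-normalized Haar functions of the finest level. We take $u_0:=0$, and let $g(t)$ have the load vector $\sum_i\xi_i(t)f_i$. By \eqref{eq:norm}, $\|u\|_X^2=n/\Lambda$.

\medskip\noindent\emph{What the algorithm can see.}
The algorithm works in orthonormal coordinates that we fix while it runs. We maintain an isometry $O$ from a subspace $U\subset\R^{N_\x}$ onto $W\oplus W'$, where $\R^n\subset W\subset\mathbb P_L^n$ and $W'\subset\R^L$. Initially $W=\R^n$, $W'=\{0\}$, and $O$ maps the first $n$ coordinate vectors to the $f_i$.

When a submitted vector $y$ is not in $U$, we add it to $U$, enlarge $W'$ by one dimension, and extend $O$ isometrically. Now $Oy=w+w'\in W\oplus W'$. All matrices except $\bM$ leave $W\oplus W'$ invariant. If $\bM$ is requested, we add $xw$ to $W$, and extend $U$ and $O$ if necessary. We answer with $O^{-1}$ of the product. During the first $L$ calls there is room for these extensions, and no polynomial exceeds degree $L$. Once we extend $O$ to all of $\R^{N_\x}$, all answers agree with one fixed problem.

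If the algorithm makes more than $L-n$ calls, we are done. So suppose that it succeeds after $Q\le L-n$ calls. Let $p_i$ be the coefficient vector of $\int_I\xi_i\,\partial_t\tilde u\,dt$. We append the $n$ calls $\bM p_i$, and suppress $O$ from now on. At the end, $W=\R^n+\spann\{w_1,\dots,w_k\}$ with $k\le Q+n$, where each $w_l$ is $x$ times an element of $\R^n+\spann\{w_1,\dots,w_{l-1}\}$. Consequently
\begin{equation}\label{eq:real}
[w_1\cdots w_k]=xZ_0(\bI-xZ_1)^{-1}
\end{equation}
for constant matrices $Z_0$ and $Z_1$, with $Z_1$ strictly upper triangular.

\medskip\noindent\emph{What success implies.}
The primitives $\theta_i(t):=\int_0^t\xi_i$ lie in $X_t^\delta$, have disjoint supports, and satisfy $\|\theta_i\|_{L_2(I)}\le2^{-J}$. The function $u_*:=\sum_i\theta_i\otimes\bM^{-1}f_i\in X^\delta$ has $\partial_tu_*=g$ and $u_*(0)=0$. Hence
\[
\|u-u_*\|_X=\|Au_*\|_{Y'}=\|u_*\|_Y\le2^{1-J}\sqrt{n\Lambda}=2^{-7}\|u\|_X.
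\]
In our problem, \eqref{eq:min} equals $\|u-w\|_X^2$, so $u^\delta$ is the $X$-orthogonal projection of $u$. Success thus gives $\|\tilde u-u_*\|_X\le(\frac14+2^{-7})\|u\|_X$. By Bessel's inequality and \eqref{eq:norm},
\[
\sum_i\|\bM p_i-f_i\|_{\bA^{-1}}^2\le\|\partial_t(\tilde u-u_*)\|_{Y'}^2\le\frac n{8\Lambda}.
\]
Let $D(x)$ be the $n\times n$ matrix polynomial whose columns are the $\mathbb P_L^n$-components of the $\bM p_i$. These columns lie in $W$ and are divisible by $1+\beta x$, so $D(-1/\beta)=0$. Split $D=D_0+D_1$ with $D_0:=\int D\,d\omega$. In Frobenius norms, the last estimate implies
\begin{equation}\label{eq:frob}
\|D_0-\bI\|_F^2\le\frac n8,\qquad\int\|D_1\|_F^2\,d\omega\le\frac n{8\Lambda}.
\end{equation}

\medskip\noindent\emph{Counting degrees.}
By \eqref{eq:frob}, at most $r:=n/2$ singular values of $D_0$ are below $\frac12$. So there are $n\times r$ matrices $U_1,U_2$ with orthonormal columns such that
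\[
p(x):=\det\big(U_1^\top D_1(x)U_2\big)\quad\text{has}\quad|p(-1/\beta)|=|\det(U_1^\top D_0U_2)|\ge2^{-r}.
\]
Write $D_1=Z_2+[w_1\cdots w_k]Z_3$ with constant $Z_2,Z_3$. From \eqref{eq:real} and $\det(\bI-xZ_1)=1$, we find
\[
p(x)=\det\begin{bmatrix}\bI-xZ_1&-Z_3U_2\\xU_1^\top Z_0&U_1^\top Z_2U_2\end{bmatrix}.
\]
Only the first $k$ columns contain $x$, so $\deg p\le k$.

The inequality of arithmetic and geometric means gives $|p|^{2/r}\le\|D_1\|_F^2/r$ on $[-1,1]$. With Jensen's inequality and \eqref{eq:frob}, we obtain $\int\log|p|\,d\omega\le-\frac r2\log(4\Lambda)$.

Every root of $p$ can be written as $\zeta=\frac12(z+z^{-1})$ with $|z|\ge1$. Then $\int\log|x-\zeta|\,d\omega=\log(|z|/2)$, while $|-1/\beta-\zeta|\le(1+1/\beta)|z|$. Summing over the roots yields
\begin{equation}\label{eq:BW}
\log|p(-1/\beta)|\le k\log(2+2/\beta)+\int\log|p|\,d\omega.
\end{equation}
Together, these estimates give $k\log(2+2/\beta)\ge\frac r2\log\Lambda=\frac n4(J-8)\log2$. Since $Q\ge k-n$, the proof is complete.
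\end{proof}

\section{An optimal preconditioner on shape-regular meshes}\label{sec:new}
Theorem~\ref{thm:box} shows that a solver of linear cost has to know more about the spatial discretization. For finite elements, the geometry of the mesh is enough.

Let $\Omega\subset\R^d$ be a bounded Lipschitz polytope, $H:=L_2(\Omega)$ and $V:=H_0^1(\Omega)$. Of $A$ we only use that $\|\cdot\|_V\eqsim\|\nabla\cdot\|$, so its coefficients may be merely bounded and measurable. Let $\mathcal T$ be a conforming shape-regular partition of $\Omega$ into closed simplices $T$ of diameter $h_T$. For $d=1$, we require neighbouring intervals to have comparable lengths. Let $X_\x^\delta\subset V$ consist of the continuous piecewise polynomials of a fixed degree $p\ge1$.

We use the Bernstein basis $\{\phi_i\}$, with domain points $x_i$. For $p=1$ this is the nodal basis, and in general it differs from the nodal basis by a local transformation. Including the \emph{boundary indices}, for which $x_i\in\partial\Omega$, the $\phi_i$ form a nonnegative partition of unity. Functions in $X_\x^\delta$ have zero coefficients at the boundary indices.

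Put $m_i:=\int\phi_i$, and let $\bL:=\operatorname{diag}(m_i)$ be the lumped mass matrix on the interior indices. For $x_i\in T$ we have $m_i\eqsim|T|$ and $\diam\supp\phi_i\eqsim h_T$. Any $v=\sum_iv_i\phi_i$ satisfies
\begin{equation}\label{eq:local}
\|v\|_{L_2(T)}^2\eqsim|T|\sum_{x_i\in T}v_i^2,\qquad\|\nabla v\|_{L_2(T)}^2\eqsim|T|h_T^{-2}\sum_{x_i,x_k\in T}(v_i-v_k)^2.
\end{equation}

\subsection{Construction of the blocks}
Fix $j\ge0$. The norm $\|\cdot\|_V$ dominates $2^j\|\cdot\|_{V'}$ on length scales below $\ell:=2^{-j/2}$, and is dominated by it above. We separate the two ranges by a filter that preserves local means exactly.

Let $\vartheta(s):=\cos^2(\pi s/2)$ for $|s|\le1$, and $\vartheta(s):=0$ otherwise. The functions
\[
\theta_a(x):=\prod_{n=1}^d\vartheta(x^{(n)}/\ell-a_n)\qquad(a\in\mathbb Z^d)
\]
form a partition of unity, and $\sqrt{\theta_a}$ has Lipschitz constant $\lesssim\ell^{-1}$. Call an index $i$ \emph{fine} if $\diam\supp\phi_i\le\ell$, and \emph{coarse} otherwise. Define the vector $s_a$ by $s_{a,i}:=\theta_a(x_i)$ for fine $i$, and $s_{a,i}:=0$ for coarse $i$. Call $a$ \emph{active} if $s_a$ is nonzero and vanishes at all boundary indices. With $e_i$ the unit vectors, we define the following matrices on the interior indices:
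\begin{align}
\bR_j&:=\sum_{a\text{ active}}\frac{s_as_a^\top}{\sum_is_{a,i}m_i}+\sum_{i\text{ coarse, interior}}\frac{e_ie_i^\top}{m_i},\qquad\bF_j:=\bI-\bR_j\bL,\notag\\
\bG_j&:=\bF_j\bK_\x\bF_j^\top+4^{-j}\bR_j\bA\bR_j.\label{eq:G}
\end{align}

\begin{thm}\label{thm:G}
If $\bK_\x\eqsim\bA^{-1}$, then $\bG_j\eqsim(\bA+4^j\bN)^{-1}$. The constants depend only on $\Omega$, $p$, the shape regularity, and the constants in $\|\cdot\|_V\eqsim\|\nabla\cdot\|$ and $\bK_\x\eqsim\bA^{-1}$. Condition \eqref{eq:infsup} is not needed.
\end{thm}

The two-term form of \eqref{eq:G} is in the spirit of auxiliary space preconditioning \cite{Xu96}. When all indices are coarse, $\bG_j$ reduces to $4^{-j}\bL^{-1}\bA\bL^{-1}$, a scaled version of the preconditioner of \cite{SvV21}. The following lemma is essentially taken from that paper, and its first part is the stability of a weighted Cl\'ement interpolant \cite{Car99}. We include a proof because of the boundary conditions.

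\begin{lem}\label{lem:lump}
For $q\in V$, let $\mathcal Iq\in X_\x^\delta$ have the interior coefficients $(q,\phi_i)/m_i$. Then $\|\mathcal Iq\|_V\lesssim\|q\|_V$. Conversely, every $z\in X_\x^\delta$ equals $\mathcal Iq$ for some $q\in V$ with $\|q\|_V\lesssim\|z\|_V$.
\end{lem}
\begin{proof}
Let $\omega_T$ be the patch of simplices that touch $T$. Let $c$ be zero if $T$ touches $\partial\Omega$, and the mean of $q$ over $\omega_T$ otherwise. By the Poincar\'e and Friedrichs inequalities on patches, every coefficient of $\mathcal Iq$ on $T$ differs from $c$ by
\[
\lesssim|T|^{-1/2}\|q-c\|_{L_2(\omega_T)}\lesssim|T|^{-1/2}h_T\|\nabla q\|_{L_2(\omega_T)}.
\]
The first claim follows from \eqref{eq:local}.

For the second, let $b_T$ be the product of the barycentric coordinates of $T$. There is a unique $r_T$ supported in $T$, equal there to $b_T$ times a polynomial of degree at most $p$, such that
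\[
\int_Tr_T\phi_i=\int_T(z_i-z)\phi_i\qquad(x_i\in T).
\]
On $T$, the values of $z$ are convex combinations of its coefficients. Scaling and \eqref{eq:local} therefore give $\|\nabla r_T\|_{L_2(T)}\lesssim\|\nabla z\|_{L_2(T)}$. The function $q:=z+\sum_Tr_T$ satisfies $(q,\phi_i)=m_iz_i$.
\end{proof}

\begin{lem}\label{lem:filter}
For $w\in X_\x^\delta$ and $y\in\R^{N_\x}$,
\[
\|\bF_jw\|_V+2^j\|\bF_jw\|_{V'}\lesssim\|w\|_V,\qquad\|\bR_jy\|_\bA\lesssim2^j\|y\|_{\bA^{-1}}.
\]
\end{lem}
\begin{proof}
We first note that for $x_i,x_k\in T$ with $s_{a,i}\le s_{a,k}$,
\begin{equation}\label{eq:lip}
(s_{a,k}-s_{a,i})^2\lesssim(h_T/\ell)^2s_{a,k}.
\end{equation}
If both indices are fine, this follows from the Lipschitz bound for $\sqrt{\theta_a}$. Otherwise $h_T\gtrsim\ell$, and it follows from $0\le s_{a,i}\le s_{a,k}\le1$.

\medskip\noindent\emph{Splitting $\bF_jw$.}
We only consider $a$ with $s_a\ne0$. Put $\bar w_a:=\sum_is_{a,i}m_iw_i/\sum_is_{a,i}m_i$ if $a$ is active, and $\bar w_a:=0$ if it is not. Since $\sum_as_{a,i}=1$ for fine $i$, and $(\bF_jw)_i=0$ for coarse $i$, we have
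\[
\bF_jw=\sum_aw^a,\qquad w^a:=\sum_is_{a,i}(w_i-\bar w_a)\phi_i\in X_\x^\delta.
\]
If $s_{a,i}>0$, then $\supp\phi_i$ lies in the cube $Q_a:=\ell(a+[-2,2]^d)$. These cubes have bounded overlap.

Extend any $q\in V$ by zero. Let $c_a(q)$ be its mean over $Q_a$ if $a$ is active, and zero if it is not. Then
\begin{equation}\label{eq:poinc}
\|q-c_a(q)\|_{L_2(Q_a)}\lesssim\ell\|\nabla q\|_{L_2(Q_a)}.
\end{equation}
For active $a$ this is Poincar\'e's inequality. Otherwise, $Q_a$ contains a ball of radius $\ell\le1$ around a boundary point. As $\Omega$ is Lipschitz, $q$ then vanishes on a fixed fraction of $Q_a$, and Friedrichs' inequality applies.

The weighted mean minimizes the weighted sum of squares. So for all $a$, \eqref{eq:local} and \eqref{eq:poinc} give
\begin{equation}\label{eq:var}
\sum_is_{a,i}m_i(w_i-\bar w_a)^2\le\sum_is_{a,i}m_i(w_i-c_a(w))^2\lesssim\ell^2\|\nabla w\|_{L_2(Q_a)}^2.
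\end{equation}

\medskip\noindent\emph{The bound in $V'$.}
By \eqref{eq:local} and \eqref{eq:var}, $\|w^a\|\lesssim\ell\|\nabla w\|_{L_2(Q_a)}$. For active $a$ we have $\int w^a=0$. Hence for all $a$ and all $q\in V$,
\[
(w^a,q)=(w^a,q-c_a(q))\lesssim\ell^2\|\nabla w\|_{L_2(Q_a)}\|\nabla q\|_{L_2(Q_a)}.
\]
Summing over $a$ shows that $\|\bF_jw\|_{V'}\lesssim2^{-j}\|w\|_V$.

\medskip\noindent\emph{The bound in $V$.}
For $x_i,x_k\in T$ with $s_{a,i}\le s_{a,k}$, the coefficients of $w^a$ satisfy
\[
w_i^a-w_k^a=s_{a,i}(w_i-w_k)+(s_{a,i}-s_{a,k})(w_k-\bar w_a).
\]
This vanishes unless $T\subset Q_a$. From \eqref{eq:local}, \eqref{eq:lip} and \eqref{eq:var}, we infer
\[
\|\nabla w^a\|^2\lesssim\|\nabla w\|_{L_2(Q_a)}^2+\ell^{-2}\sum_ks_{a,k}m_k(w_k-\bar w_a)^2\lesssim\|\nabla w\|_{L_2(Q_a)}^2.
\]
Bounded overlap gives $\|\bF_jw\|_V\lesssim\|w\|_V$.

\medskip\noindent\emph{The bound for $\bR_j$.}
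Write $\bR_j=\Theta\Theta^\top$, where the columns of $\Theta$ are $s_a/(\sum_is_{a,i}m_i)^{1/2}$ for active $a$, and $e_i/m_i^{1/2}$ for coarse interior $i$. By \eqref{eq:local} and \eqref{eq:lip}, each column represents a function with squared $V$-norm $\lesssim\ell^{-2}=2^j$. On each simplex, only $\cO(1)$ of these functions are nonzero. Hence $\Theta^\top\bA\Theta\lesssim2^j\bI$, which is equivalent to $\bA^{1/2}\bR_j\bA^{1/2}\lesssim2^j\bI$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:G}]
We drop the index $j$ from the matrices. Put
\[
\tn w^2:=\|w\|_V^2+4^j\|w\|_{V'}^2,\qquad\tn f_*:=\sup_{0\ne w\in X_\x^\delta}\frac{f^\top w}{\tn w}.
\]
Then $\tn f_*^2=f^\top(\bA+4^j\bN)^{-1}f$. Since $\bK_\x\eqsim\bA^{-1}$, we have to show that
\[
\tn f_*\eqsim\|\bF^\top f\|_{\bA^{-1}}+2^{-j}\|\bR f\|_\bA.
\]

For the upper bound, write $f=\bF^\top f+\bL\bR f$. By Lemma~\ref{lem:lump}, $\bR f=\mathcal Iq$ with $\|q\|_V\lesssim\|\bR f\|_\bA$. For all $w\in X_\x^\delta$, it follows that
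\[
f^\top w=(\bF^\top f)^\top w+(q,w)\le\|\bF^\top f\|_{\bA^{-1}}\|w\|_V+\|q\|_V\|w\|_{V'}.
\]

For the lower bound, Lemma~\ref{lem:filter} gives $f^\top\bF w\le\tn f_*\tn{\bF w}\lesssim\tn f_*\|w\|_V$. This means that $\|\bF^\top f\|_{\bA^{-1}}\lesssim\tn f_*$. Next, for $y\in\R^{N_\x}$ and $q\in V$, both lemmas yield
\[
(\bR y,q)=y^\top\bR\bL\,\mathcal Iq=y^\top(\bI-\bF)\mathcal Iq\lesssim\|y\|_{\bA^{-1}}\|q\|_V.
\]
So $\|\bR y\|_{V'}\lesssim\|y\|_{\bA^{-1}}$, and with Lemma~\ref{lem:filter}, $\tn{\bR y}\lesssim2^j\|y\|_{\bA^{-1}}$. We conclude that
\[
\|\bR f\|_\bA=\sup_{y\ne0}\frac{f^\top\bR y}{\|y\|_{\bA^{-1}}}\lesssim2^j\tn f_*.\qedhere
\]
\end{proof}

\subsection{Parallel complexity}
As in \cite{vVW21}, parallel cost means runtime on sufficiently many processors with free communication. We take the spatial matrices and the load vectors as given, and assume that $\#\mathcal T\lesssim N_\x$.

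\begin{thm}\label{thm:main}
In the setting of this section, assume \eqref{eq:infsup} and $\bK_\x\eqsim\bA^{-1}$, and put $\bG_X:=\blockdiag[\bG_{|\lambda|}]_\lambda$. Then $\kappa(\bG_X\bS)\lesssim1$. For a fixed relative tolerance in $X$, PCG with preconditioner $\bG_X$, including the construction of the $\bR_j$, has
\begin{itemize}
\item serial complexity $\cO(N_tN_\x)$ and time-parallel complexity $\cO(N_\x\log N_t)$, if $\bK_\x$ has serial cost $\cO(N_\x)$;
\item space-time-parallel complexity $\cO(\log(N_tN_\x))$, if $\bK_\x$ has parallel cost $\cO(\log N_\x)$.
\end{itemize}
\end{thm}
\begin{proof}
The bound on the condition number follows from \eqref{eq:S} and Theorem~\ref{thm:G}, so $\cO(1)$ iterations suffice. It remains to bound the cost of each component.

\medskip\noindent\emph{The preconditioner.}
We evaluate a block as
\[
z:=\bR_jf,\qquad y:=\bK_\x(f-\bL z),\qquad\bG_jf=y+\bR_j(4^{-j}\bA z-\bL y).
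\]
The factor $\Theta$ of $\bR_j$ has at most $2^d$ nonzeros per row. Using summation trees for $\Theta^\top$, the serial cost of $\bR_j$ is $\cO(N_\x)$ and its parallel cost is $\cO(\log N_\x)$. The $N_t$ blocks are independent.

\medskip\noindent\emph{The set-up.}
For each $j\le J$, we must group the $\cO(N_\x)$ pairs $(a,i)$ with $s_{a,i}>0$ by $a$. As $a$ has $\cO(j+1)$ bits, a radix sort takes $\cO(N_\x\log N_t)$ operations per level, and $\cO(N_\x\log^2N_t)$ in total. The levels are independent. With sufficiently many processors, sorting takes time $\cO(\log N_\x)$.

\medskip\noindent\emph{The Schur matrix.}
Applying $\bS$ or forming $\hat{\mathbf f}$ takes $\cO(1)$ uniformly sparse products, $\cO(N_t)$ independent applications of $\bK_\x$, and at most two wavelet transforms in time. Each transform has serial cost $\cO(N_tN_\x)$ and consists of $J$ uniformly sparse factors; see \cite[\S3.3]{vVW21}. These operations, and the inner products of PCG, respect the stated bounds.
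\end{proof}

\begin{rem}
For linear elements on uniformly refined meshes of a Lipschitz polytope, the BPX preconditioner \cite{BPX90,Osw94} meets all requirements on $\bK_\x$. On meshes obtained by bisection, a $\bK_\x$ of linear cost is given in \cite{CNX12}, and conditions for \eqref{eq:infsup} in \cite{DST21}. Theorem~\ref{thm:G} concerns one block at a time. It therefore also gives an optimal preconditioner when every temporal wavelet has its own mesh, as in \cite{SvVW22,vVW21b}.
\end{rem}

\section{Conclusion}\label{sec:concl}
Convergence of multigrid in the energy norm of $\bA+\mu\bM$ does not make the blocks $\bK\bA\bK$ optimal. Multicolour Gauss--Seidel cycles turn smooth errors into oscillations, which the middle factor $\bA$ amplifies. In the abstract setting, no deterministic use of spectrally equivalent preconditioners avoids a factor $\log N_t$. For finite elements, local averaging does avoid it, and the resulting method needs no solver for $\bA+\mu\bM$ at all.

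Our lower bounds have limits. Theorem~\ref{thm:gs} covers neither $N_t\ll h^{-2}$ nor orderings with an unbounded number of colours, such as the lexicographic one. The hard problems of Theorem~\ref{thm:box} are not finite element problems. We have also not run numerical experiments. In view of Remark~\ref{rem:size}, the multigrid blocks may well remain competitive on moderate meshes, and a quantitative comparison with \eqref{eq:G} is left open.

\end{document}
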